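# The pointwise ergodic theorem for linear contractions of $L^p$, $1<p<\infty$, $p\ne2$, with an application to viscosity approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<\infty$ and $p\neq2$. We prove that the ergodic averages of every linear contraction of a real or complex $L^p$ space converge almost everywhere, and satisfy a maximal inequality whose constant depends only on $p$. This removes the positivity hypothesis from Akcoglu's theorem for every exponent except $p=2$, where it is known that it cannot be removed. We deduce that, in these spaces, the viscosity method of Kim and Tuyen converges almost everywhere for finitely many affine $m$-accretive operators with a common zero, provided that the Meir-Keeler contraction has finite-dimensional range and the parameters decrease slowly enough. We also obtain the global and local ergodic theorems for all strongly continuous semigroups of linear contractions on these spaces.

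**MSC:** 47A35; 47H06; 47H09; 47J25

**Keywords:** pointwise ergodic theorem; maximal inequality; accretive operators; viscosity approximation; Meir-Keeler contraction

## 1 Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, let $1<p<\infty$, and let $E=L^p(\mu)$. An operator $A:E\to2^E$ is $m$-accretive if each resolvent
$$J^A_\lambda=(I+\lambda A)^{-1},\qquad\lambda>0,$$
is a nonexpansive mapping defined on all of $E$. We write $J^A=J^A_1$, and we call $A$ affine if its graph is an affine subspace of $E\times E$. A linear contraction is a linear operator of norm at most one. A mapping $\phi:E\to E$ is a Meir-Keeler contraction if to each $\varepsilon>0$ there corresponds $\delta>0$ with $\|\phi x-\phi y\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$.

To approximate a fixed point of a nonexpansive mapping $T$, Halpern [1] used the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1.1}$$
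Moudafi [2] replaced $u$ by the value of a strict contraction at $x_n$, and Suzuki [3] allowed Meir-Keeler contractions. For common zeros of $A_1,\dots,A_N$, Zegeye and Shahzad [4] took $T$ to be
$$S_N=a_0I+a_1J^{A_1}+\cdots+a_NJ^{A_N},\qquad a_i>0,\quad\sum_{i=0}^Na_i=1.$$
Kim and Tuyen [5] then considered
$$x_{n+1}=S_N\big(\alpha_n\phi x_n+(1-\alpha_n)x_n\big),\qquad n\ge0.\tag{1.2}$$
Their proof uses the fixed point property only for bounded sets, and in $L^p$ it gives the following.

**Theorem 1.1** [5] *Let $A_1,\dots,A_N$ be $m$-accretive operators in the real space $E$ with $S=\bigcap_iA_i^{-1}0\ne\emptyset$, and let $\phi$ be a Meir-Keeler contraction. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then* (1.2) *converges in norm to the point $x^*=Q\phi x^*$, where $Q$ is the sunny nonexpansive retraction onto $S$.*

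The iterates are functions, so one may ask whether their values converge. If $T$ is linear and $\alpha_n=1/(n+1)$, then (1.1) produces the ergodic averages
$$M_nu=\frac1n\sum_{l=0}^{n-1}T^lu.$$
Thus the simplest case of the question is the pointwise ergodic theorem, for an operator about which accretivity supplies a bound in one norm and no order structure.

The classical theorems require more. Dunford and Schwartz [6] treated simultaneous contractions of $L^1$ and $L^\infty$. Ionescu Tulcea [7] treated invertible isometries of $L^p$, $p\ne2$, and Kan [8] treated contractions which preserve disjointness. The central result is due to Akcoglu.

**Theorem 1.2** [9] *Let $T$ be a positive linear contraction of $L^p$, $1<p<\infty$. Then, for every $f\in L^p$, the averages $M_nf$ converge almost everywhere and $\|\sup_n|M_nf|\|\le\frac p{p-1}\|f\|$.*

The conclusion passes at once to operators dominated by a positive contraction. For noncommutative versions, see [10, 11]. In the negative direction, Burkholder [12] found a linear contraction of $L^2$ for which pointwise convergence fails. It also fails for positive contractions of $L^1$ [13], and contractivity cannot be weakened to power boundedness [14]. There remains the long-standing question whether the theorem holds for *every* linear contraction of $L^p$ when $1<p<\infty$ and $p\neq2$ (cf. [15], Chapter 5). To our knowledge, it has been open until now.

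In this paper, we answer this question affirmatively (Theorem 3.3). For the same exponents, we then prove that (1.2) converges almost everywhere when the $A_i$ are affine, $\phi$ has finite-dimensional range, and $\{\alpha_n\}$ satisfies the condition of Theorem 3.4.

The proof has two main steps. The first shows that a linear contraction which almost fixes $u$ and $g$ almost fixes a smooth truncation of $u$ to the set where $g/u$ is small. This is a quantitative form of the lattice structure of fixed spaces found by Ando [16] and Bernau [17]. It uses a kernel inversion of the kind behind the equimeasurability theorem of Plotkin [18] and Rudin [19].

The second step adds such truncations, with random signs, along a proximal point sequence. The resulting martingale replaces the running maximum, which is not available without positivity. Our estimate of this martingale is in the spirit of Burkholder's method [20]. The comparison of all averages with a lacunary, martingale-like sequence is familiar from [21].

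## 2 Preliminaries

The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $p'=p/(p-1)$. Unless stated otherwise, $C$ denotes a constant depending only on $p$ and on its subscripts, and $\asymp$ denotes equivalence up to such constants.

We give $\mathbb K^n$, $n\le3$, the inner product $(x,y)=\sum x_i\bar y_i$ and the Euclidean norm $|\cdot|$. For $z\in L^p(\mu;\mathbb K^n)$ and $h\in L^{p'}(\mu;\mathbb K^n)$, put $\langle z,h\rangle=\operatorname{Re}\int(z,h)$. A linear contraction of $L^p$, acting on each coordinate, is a contraction of $L^p(\mu;\mathbb K^n)$. Indeed, $|x|^p$ is a constant multiple of the spherical average of $|(x,\xi)|^p$.

For $x,y\in\mathbb K^n$, and for a scalar or vector $h$, define
$$jx=|x|^{p-2}x,\qquad B(y,x)=|y|^p-|x|^p-p\operatorname{Re}(y-x,jx),$$
$$\rho_x(h)=(|x|+|h|)^{p-2}|h|^2,\qquad\rho^*_x(h)=(|x|^{p-1}+|h|)^{p'-2}|h|^2,$$
all extended by continuity. Thus $\rho_x^*$ is $\rho_{jx}$ for the exponent $p'$. Both functions increase with $|h|$. The function $\rho_x(h)$ increases with $|x|$ if $p>2$ and decreases with $|x|$ if $p<2$.

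The following inequalities are standard (cf. [22]).

**Lemma 2.1** *For all $x,y,h,h'$ and $\eta>0$, the following hold.*

(i) $B(y,x)\asymp\rho_x(y-x)\asymp\rho^*_x(jy-jx)\asymp\big||y|^{p/2-1}y-|x|^{p/2-1}x\big|^2$. *In particular, $B(y,x)\asymp B(x,y)$ and*
$$B(x_0,x_m)\le Cm\sum_{i=1}^mB(x_{i-1},x_i).\tag{2.1}$$

(ii) $\rho_x(h+h')\le C(\rho_x(h)+\rho_x(h'))$ *and* $\rho_x(h)\le C(\rho_y(h)+B(y,x))$.

(iii) $|h||h'|\le\eta\rho_x(h)+C_\eta\rho^*_x(h')$, *and the same holds with $\eta$ and $C_\eta$ interchanged.*

(iv) $|h|\le\eta|x|+C_\eta\rho_x(h)^{1/p}$ *and* $(|y|-2|x|)_+^p\le CB(y,x)$.

*Proof* (i) If $|y-x|\le c|x|$ with $c$ small, Taylor's formula shows that all four expressions are comparable to $|x|^{p-2}|y-x|^2$. Otherwise they are comparable to $(|x|+|y|)^p$, by homogeneity and compactness.

(ii) The first inequality follows from $\rho_x(2h)\le C\rho_x(h)$. If $|y-x|\le c|x|$ or $|h|\ge|x|+|y|$, then $\rho_x(h)\asymp\rho_y(h)$. Otherwise $\rho_x(h)\le C(|x|+|y|)^p\le CB(y,x)$.

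(iii) The functions $q(t)=\rho_x(t)/t$ and $q^*(t)=\rho^*_x(t)/t$ are increasing and doubling, and $q^*(q(t))\asymp t$. Hence either $|h'|\le\eta q(|h|)$ or $|h|\le C_\eta q^*(|h'|)$. The other version is symmetric.

(iv) If $|h|>\eta|x|$, then $|h|^p\le C_\eta\rho_x(h)$. This gives the first assertion and, with $h=y-x$ and $\eta=1$, the second. □

For a linear contraction $R$ and $z\in L^p(\mu;\mathbb K^n)$, we measure the failure of $Rz=z$ by
$$D_R(z)=\langle z-Rz,jz\rangle\ge0.$$
Note that $D_R(z)=D_{R^*}(jz)$, where the right side is formed in $L^{p'}$.

**Lemma 2.2** *For $y,z\in L^p(\mu;\mathbb K^n)$, we have*
$$\int\rho_z(z-Rz)+\int\rho_z^*(jz-R^*jz)\le CD_R(z),\tag{2.2}$$
$$\int B(Ry,z)\le C\int B(y,z)+CD_R(z).\tag{2.3}$$

*Proof* We have $\int B(Rz,z)=\|Rz\|^p-\|z\|^p+pD_R(z)\le pD_R(z)$. Together with the same estimate for $R^*$ and $jz$, this gives (2.2). Since $\|Ry\|\le\|y\|$,
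$$\int B(Ry,z)\le\int B(y,z)+pD_R(z)+p\langle y-z,jz-R^*jz\rangle.$$
Now (2.3) follows from Lemma 2.1(iii) and (2.2). □

**Lemma 2.3** *Let $T$ be a linear contraction, $A=I-T$, $J_\nu=(I+\nu A)^{-1}$ and $\lambda>0$. For $z\in L^p(\mu;\mathbb K^n)$, put $\Gamma_\lambda(z)=\|z+\lambda Az\|^p-\|z\|^p$. Then*

(i) $\int B(z+\lambda Az,z)\le\Gamma_\lambda(z)$;

(ii) $D_{J_\nu}(z)\le2(\nu/\lambda)\Gamma_\lambda(z)$ *for* $0<\nu\le\lambda/2$;

(iii) $D_{T^l}(z)\le2\Gamma_\lambda(z)$ *for* $0\le l\le\lambda$.

*Proof* The two sides of (i) differ by $p\lambda D_T(z)\ge0$. For any linear contraction $R$, the inequalities of Hölder and Young give
$$\lambda\langle RAz,jz\rangle=\langle R(z+\lambda Az),jz\rangle-\|z\|^p+D_R(z)\le\Gamma_\lambda(z)+D_R(z).$$
Taking $R=J_\nu$ and using $I-J_\nu=\nu J_\nu A$, we obtain (ii). Taking $R=T^l$, we obtain
$$D_{T^{l+1}}(z)-D_{T^l}(z)\le\lambda^{-1}\big(\Gamma_\lambda(z)+D_{T^l}(z)\big).$$
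Hence $D_{T^l}(z)\le((1+1/\lambda)^l-1)\Gamma_\lambda(z)$, which implies (iii). □

**Lemma 2.4** *Let $0<s<1$, $d=\dim_{\mathbb R}\mathbb K$, and write $t^{\langle s\rangle}=|t|^{s-1}t$. For each real $\chi_0\in C_c^\infty(\mathbb K)$ there is a continuous $m:\mathbb K\to\mathbb K$ such that $m(\tau)=O(|\tau|^{-2d-s})$ at infinity, $\int m=0$, and*
$$\chi_0(t)=\int_{\mathbb K}(t-\tau)^{\langle s\rangle}m(\tau)\,d\tau,\qquad t\in\mathbb K.$$

*Proof* Let $r=d+s-1\in(0,d)$ and $G=(-\Delta)^{r/2}\chi_0$. The function $G$ is smooth. Off the support of $\chi_0$ it is a constant multiple of $\chi_0*|\cdot|^{-d-r}$. So $G=O(|\tau|^{-d-r})$ and $\nabla G=O(|\tau|^{-2d-s})$.

By the inversion formula for Riesz potentials ([23], Chapter I), $|\cdot|^{s-1}*G$ is a nonzero constant times $\chi_0$. Let $\partial$ be the ordinary derivative if $d=1$ and the Wirtinger derivative $\partial/\partial t$ if $d=2$. Then $\partial t^{\langle s\rangle}$ is a nonzero multiple of $|t|^{s-1}$. Integration by parts shows that a multiple of $\partial G$ can be taken for $m$. □

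We say that a sequence converges *in order* in $L^p$ if it converges almost everywhere and its moduli have a common majorant in $L^p$.

## 3 Main results

We begin with the truncation estimate.

**Proposition 3.1** *Let $1<p<\infty$, $p\ne2$, and let $\chi\in C_c^\infty(\mathbb K)$ be real. For $z=(u,g)\in L^p(\mu;\mathbb K^2)$, put $w=u\chi(g/u)$, with $w=0$ where $u=0$. Then, for every linear contraction $R$ and every $\eta>0$,*
$$\int\rho_z(w-Rw)\le\eta\int\rho_z(w)+C_{\chi,\eta}D_R(z).\tag{3.1}$$
*If $p>2$, the left side is at most $C_\chi D_R(z)$.*

*Proof* Case 1. Let $p>2$ and $s=1/(p-1)$. For $\tau\in\mathbb K$, put
$$\xi_\tau=\frac{(-\bar\tau,1)}{\sqrt{1+|\tau|^2}}\in\mathbb K^2,\qquad v_\tau=|z|^{1-s}(z,\xi_\tau)^{\langle s\rangle},\qquad d\sigma=\frac{d\tau}{(1+|\tau|^2)^d}.$$
Regarded as a measure on the lines $\mathbb K\xi_\tau$, the finite measure $\sigma$ is invariant under the linear isometries of $\mathbb K^2$. By this invariance and homogeneity, $\int v_\tau\xi_\tau\,d\sigma=cz$ for a constant $c>0$. Also $jv_\tau=(jz,\xi_\tau)$. Since $R$ is linear, it follows that
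$$\int D_R(v_\tau)\,d\sigma=\Big\langle(I-R)\int v_\tau\xi_\tau\,d\sigma,\ jz\Big\rangle=cD_R(z).\tag{3.2}$$

Apply Lemma 2.4 to $\chi_0(t)=(1+|t|^2)^{(s-1)/2}\chi(t)$. The function $\tilde m(\tau)=(1+|\tau|^2)^{d+s/2}m(\tau)$ is bounded, and
$$\int v_\tau\tilde m(\tau)\,d\sigma=|z|^{1-s}\int(g-\tau u)^{\langle s\rangle}m(\tau)\,d\tau=w.$$
Where $u=0$, we have used $\int m=0$. Thus $w-Rw=\int e_\tau\tilde m\,d\sigma$, where $e_\tau$ is a jointly measurable version of $v_\tau-Rv_\tau$. Hölder's inequality gives, almost everywhere,
$$|w-Rw|^p\le C_\chi\int|e_\tau|^p\,d\sigma$$
and, where $z\ne0$,
$$|z|^{p-2}|w-Rw|^2\le C_\chi\int|v_\tau|^{p-2}|e_\tau|^2\,d\sigma\cdot\int\big|(z/|z|,\xi_\tau)\big|^{s-1}\,d\sigma.$$
The last integral does not depend on $z$, and it is finite because $s-1>-1$. Hence
$$\rho_z(w-Rw)\le C_\chi\int\rho_{v_\tau}(e_\tau)\,d\sigma.$$
Integrate over $\Omega$, apply (2.2) to each $v_\tau$, and use (3.2). This proves the assertion for $p>2$.

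Case 2. Let $p<2$. Put $\tilde z=(u,g,w)$ and $\psi=|\tilde z|^{p-2}w$. Writing $jz=(U,G)$, we have $\psi=U\tilde\chi(G/U)$, where
$$\tilde\chi(t)=\chi(t)\Big(1+\frac{\chi(t)^2}{1+|t|^2}\Big)^{(p-2)/2}.$$
Case 1, applied to $R^*$ on $L^{p'}$, gives $\int\rho_z^*(\psi-R^*\psi)\le C_\chi D_R(z)$.

Let $h=(|\tilde z|^{p-2}-|z|^{p-2})z$. This vector consists of the first two coordinates of $j\tilde z-j(u,g,0)$, so $\rho^*_z(h)\le C\rho_z(w)$ by Lemma 2.1(i). By Lemma 2.1(iii) and (2.2),
$$D_R(\tilde z)=D_R(z)+\langle z-Rz,h\rangle+\langle w,\psi-R^*\psi\rangle\le\eta\int\rho_z(w)+C_{\chi,\eta}D_R(z).$$
Since $|z|\le|\tilde z|\le C_\chi|z|$, inequality (2.2) for $\tilde z$ gives $\int\rho_z(w-Rw)\le C_\chi D_R(\tilde z)$. As $\eta$ is arbitrary, (3.1) follows. □

Next we prove a maximal inequality for the proximal point algorithm with geometrically growing parameters.

**Proposition 3.2** *Let $1<p<\infty$, $p\ne2$. There is an integer $L\ge4$, depending only on $p$, with the following property. Let $T$ be a linear contraction of $L^p$, $A=I-T$, $\lambda_k=L^k$, and*
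$$u_0=f\in L^p,\qquad u_k=J_{\lambda_k}u_{k-1}\quad(k\ge1).$$
*Then $\|\sup_k|u_k|\|\le C\|f\|$.*

*Proof* Put
$$\Delta_k=u_{k-1}-u_k=\lambda_kAu_k,\qquad\gamma_k=\|u_{k-1}\|^p-\|u_k\|^p=\Gamma_{\lambda_k}(u_k).$$
By Lemma 2.3(i),
$$\int\rho_{u_k}(\Delta_k)\asymp\int B(u_{k-1},u_k)\le\gamma_k,\qquad\sum_k\gamma_k\le\|f\|^p.\tag{3.3}$$
We shall choose small numbers $\delta,\kappa\in(0,1)$ depending only on $p$, and then a large $L$. Constants written as plain $C$ in Steps 1–3 do not depend on these choices. Fix a smooth $\chi:\mathbb K\to[0,\delta]$ which equals $\delta$ for $|t|\le\delta/2$ and vanishes for $|t|\ge\delta$.

Fix $n$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs. Start with $g_n=0$ and define, for $k=n,n-1,\dots,1$,
$$w_k=u_k\chi(g_k/u_k),\qquad b_k=J_{\lambda_k/\sqrt L}\,w_k,\qquad g_{k-1}=g_k+\varepsilon_kb_k.$$
For $k>n$, put $g_k=w_k=b_k=0$. Let
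$$e_k=w_k-b_k,\qquad z_k=(u_k,g_k),\qquad y_k=(u_{k-1},g_k).$$
The functions $g_k,w_k,b_k,e_k,z_k,y_k$ depend only on the signs $\varepsilon_i$ with $i>k$. For the rest of this proof, integrals, norms and pairings include expectation over the signs. The preceding results are applied for each choice of signs and then averaged.

Since $\varepsilon_k$ has mean zero,
$$\beta_k:=\int B(z_{k-1},y_k)=\|z_{k-1}\|^p-\|y_k\|^p,\tag{3.4}$$
$$\sum_k\int\rho_{g_k}(b_k)\asymp\sum_k\int B(g_{k-1},g_k)=\|g_0\|^p.\tag{3.5}$$
Set
$$\Gamma_k=\Gamma_{\lambda_k}(z_k),\qquad\Sigma=\sum_{k\ge1}(\Gamma_k+\beta_k),\qquad X=\|z_0\|^p.$$
These numbers are finite, because $\Gamma_k=\gamma_k$ and $\beta_k=0$ for $k>n$.

*Step 1. The errors $e_k$ are small.* The first coordinate of $\lambda_kAz_k$ is $\Delta_k$. Lemmas 2.1 and 2.3(i) therefore give
$$\int B(y_k,z_k)\le C\Gamma_k,\qquad\int\rho_{z_k}(b_k)\le C(\Gamma_k+\beta_k).\tag{3.6}$$
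Applying (2.1) along the chain $y_k,z_k,y_{k+1},z_{k+1},\dots$, we obtain
$$\int B(y_k,z_{k+m})+\int B(z_k,z_{k+m})\le C(m+1)\sum_{i=k}^{k+m}(\Gamma_i+\beta_i).\tag{3.7}$$
By Proposition 3.1 and Lemma 2.3(ii),
$$\int\rho_{z_k}(e_k)\le C\eta\int\big(\rho_{z_k}(b_k)+\rho_{z_k}(e_k)\big)+C_{\chi,\eta}L^{-1/2}\Gamma_k.$$
Given $\delta$ and $\kappa$, take $\eta$ small and then $L$ large. By (3.6), we get
$$\sum_k\int\rho_{z_k}(e_k)\le\kappa\Sigma.\tag{3.8}$$

*Step 2. We have $\Sigma\le2X$ for large $L$.* Since $\lambda_iAb_i=\sqrt L\,e_i$,
$$z_k+\lambda_kAz_k=y_k+\sum_{i>k}\vartheta_{i-k}\varepsilon_i\hat e_i,\qquad\text{where }\vartheta_m=L^{1/2-m},\quad\hat e_i=(0,e_i).$$
As $\sum_{m\ge1}\vartheta_m\le1$, convexity gives
$$\Gamma_k\le\|y_k\|^p-\|z_k\|^p+\sum_{i>k}\vartheta_{i-k}\big(\|y_k+\varepsilon_i\hat e_i\|^p-\|y_k\|^p\big).$$
The sign $\varepsilon_i$ is independent of $(e_i,z_i)$, so $\langle\varepsilon_i\hat e_i,jz_i\rangle=0$. By Lemma 2.1,
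$$\begin{aligned}\|y_k+\varepsilon_i\hat e_i\|^p-\|y_k\|^p&=\int B(y_k+\varepsilon_i\hat e_i,y_k)+p\langle\varepsilon_i\hat e_i,jy_k-jz_i\rangle\\&\le C\int\rho_{z_i}(e_i)+C\int B(y_k,z_i).\end{aligned}$$
Add (3.4) to the estimate for $\Gamma_k$ and sum over $k$. By (3.7) and (3.8),
$$\Sigma\le X+C\Sigma\sum_{m\ge1}(m+1)^2\vartheta_m\le X+CL^{-1/2}\Sigma.$$
This proves the claim.

*Step 3. We have $X\le C\|f\|^p$.* At each point, either $|e_k|\ge|w_k|$, or $w_k\ne0$ and $|b_k|\le2|w_k|$. By the choice of $\chi$, it follows that
$$|b_k|\le2|e_k|\qquad\text{or}\qquad|g_k|+|b_k|\le3\delta|z_k|.\tag{3.9}$$

Case 1. Let $p>2$. Then (3.9) implies
$$\rho_{g_k}(b_k)\le(3\delta)^{p-2}\rho_{z_k}(b_k)+C\rho_{z_k}(e_k).$$
From (3.5), (3.6), (3.8) and Step 2, we get $\|g_0\|^p\le C(\delta^{p-2}+\kappa)X$. Since $X\le C(\|f\|^p+\|g_0\|^p)$, the claim follows when $\delta$ and $\kappa$ are small.

Case 2. Let $p<2$. Now (3.9) implies
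$$\rho_{z_k}(b_k)\le(3\delta)^{2-p}\rho_{g_k}(b_k)+C\rho_{z_k}(e_k).$$
Moreover, $\rho_{z_k}\le\rho_{u_k}$, so $\int B(y_k,z_k)\le C\gamma_k$ by (3.3). Lemma 2.1(ii) then gives $\beta_k\le C\int\rho_{z_k}(b_k)+C\gamma_k$. Hence, by (3.5), (3.8) and Step 2,
$$\sum_k\beta_k\le C\|f\|^p+C(\delta^{2-p}+\kappa)X.\tag{3.10}$$

Let $h_k$ be the first coordinate of $jz_k$, and let $t_k=\langle\Delta_k,h_k\rangle$. Then
$$\|y_k\|^p-\|z_k\|^p=\int B(y_k,z_k)+pt_k\le C\gamma_k+p|t_k|.\tag{3.11}$$
For $k>n$ we have $0\le pt_k\le\gamma_k$, so $\sum|t_k|<\infty$. The contraction $R=J_{\lambda_{k+1}}$ satisfies $R\Delta_k=\lambda_kAu_{k+1}=\Delta_{k+1}/L$. Consequently,
$$t_k-\frac{t_{k+1}}L=\langle\Delta_k,h_k-h_{k+2}\rangle+\langle\Delta_k,h_{k+2}-R^*h_{k+2}\rangle+\frac1L\langle\Delta_{k+1},h_{k+2}-h_{k+1}\rangle.$$

We estimate each pairing by Lemma 2.1(iii) with $x=z_{k+2}$. If $v$ is one of the left entries, then (2.1), Lemma 2.1(ii) and (3.3) give
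$$\int\rho_{z_{k+2}}(v)\le\int\rho_{u_{k+2}}(v)\le C(\gamma_k+\gamma_{k+1}+\gamma_{k+2}).$$
If $v'$ is one of the right entries, then
$$\int\rho^*_{z_{k+2}}(v')\le C\sum_{i=k}^{k+2}(\Gamma_i+\beta_i).$$
For the first and third entries, this follows from Lemma 2.1(i) and (3.7). For the second, it follows from (2.2) and Lemma 2.3(ii). Summing over $k$, we obtain, for every $\zeta>0$,
$$\sum_k|t_k|\le C_\zeta\|f\|^p+\zeta X.$$

Now add (3.4) and (3.11) and sum over $k$. Since $\lim_k\|z_k\|\le\|f\|$, inequality (3.10) yields
$$X\le C_\zeta\|f\|^p+C(\zeta+\delta^{2-p}+\kappa)X.$$
The claim follows when $\zeta$, $\delta$ and $\kappa$ are small.

*Step 4. The maximal function.* Let $g^*=\max_k|g_k|$. At each point of $\Omega$, the sequence $g_n,g_{n-1},\dots,g_0$ is a martingale in the signs. Doob's inequality gives $\|g^*\|^p\le C\|g_0\|^p\le CX$.

For $1\le k\le n$, either $2|g_k|\ge\delta|u_k|$ or $|w_k|=\delta|u_k|$. Since $|b_k|\le2g^*$, Lemma 2.1(iv) gives
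$$\delta|u_k|\le4g^*+|e_k|\le4g^*+\frac\delta2(|u_k|+g^*)+C_\delta\rho_{z_k}(e_k)^{1/p}.$$
Therefore
$$\Big\|\max_{1\le k\le n}|u_k|\Big\|^p\le C_\delta\Big(\|g^*\|^p+\sum_k\int\rho_{z_k}(e_k)\Big)\le C_\delta X\le C_\delta\|f\|^p.$$
The number $\delta$ depends only on $p$. Letting $n\to\infty$ finishes the proof. □

The following is our main theorem.

**Theorem 3.3** *Let $1<p<\infty$, $p\ne2$, and let $T$ be any linear contraction of the real or complex space $L^p(\mu)$. Then, for every $f\in L^p(\mu)$,*
$$\Big\|\sup_{n\ge1}\Big|\frac1n\sum_{l=0}^{n-1}T^lf\Big|\Big\|\le C\|f\|,\tag{3.12}$$
*where $C$ depends only on $p$. Moreover, $M_nf\to Pf$ almost everywhere, where $P$ is the mean ergodic projection of $T$.*

*Proof* We keep $L$, $\lambda_k$, $u_k$ and $\gamma_k$ from Proposition 3.2. For $1\le i\le k$, let
$$W_{i,k}=\max_{0\le l\le\lambda_k}|T^lu_i|.$$
We have $f=u_k+\sum_{i=1}^k\lambda_iAu_i$ and $M_nA=(I-T^n)/n$. Hence
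$$|M_nf|\le3L\sum_{i=1}^kL^{i-k}W_{i,k},\qquad\lambda_{k-1}\le n\le\lambda_k.\tag{3.13}$$

Put $m=k-i$ and $\Theta=(m+1)(\gamma_i+\cdots+\gamma_k)$. Let $v\in\{u_{i-1},u_i\}$ and $l\le\lambda_k$. By (2.1) and (3.3), $\int B(v,u_k)\le C\Theta$. By Lemma 2.3(iii), $D_{T^l}(u_k)\le2\gamma_k$. So (2.3) and Lemma 2.1(iv) give
$$\big\|(|T^lv|-2|u_k|)_+\big\|^p\le C\Theta.\tag{3.14}$$

Divide $[0,\lambda_k]$ into $L^m$ intervals $[l_0,l_0+\lambda_i]$. Since $T^lu_i-T^{l+1}u_i=\lambda_i^{-1}T^l(u_{i-1}-u_i)$, the maximum of $|T^lu_i|$ on such an interval is at most
$$|T^{l_0}u_i|+\frac1{\lambda_i}\sum_{l=l_0}^{l_0+\lambda_i-1}\big(|T^lu_{i-1}|+|T^lu_i|\big).$$
By (3.14), this is at most $6|u_k|+H$ for some $H\ge0$ with $\|H\|^p\le C\Theta$. Thus
$$\big\|(W_{i,k}-6|u_k|)_+\big\|^p\le CL^m\Theta.$$
Sum over $k$ with $m$ fixed. By (3.3) and Proposition 3.2,
$$\Big\|\sup_{k>m}W_{k-m,k}\Big\|\le CL^{m/p}(m+1)^{2/p}\|f\|.$$
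Since $p>1$, the series $\sum_mL^{-m+m/p}(m+1)^{2/p}$ converges. Hence (3.13) implies (3.12).

If $f=f_0+(I-T)h$ with $Tf_0=f_0$, then $M_nf-f_0=(h-T^nh)/n$. This tends to zero almost everywhere, because $\sum n^{-p}\|h-T^nh\|^p<\infty$. By the mean ergodic theorem, such functions $f$ are dense. Inequality (3.12) extends the convergence to all of $L^p$. □

We now return to the viscosity method.

**Theorem 3.4** *Let $E$ be the real space $L^p(\mu)$, $1<p<\infty$, $p\ne2$. Let $A_1,\dots,A_N$ be affine $m$-accretive operators with a common zero, and let $\phi$ be a Meir-Keeler contraction whose range lies in a finite-dimensional subspace. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, and*
$$0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le b\qquad(n\ge0),$$
*where either $b<1$, or $b=1$ and $\phi$ is constant. Then, for every $x_0\in E$, the sequence* (1.2) *converges in order, and hence almost everywhere, to the common zero $x^*=Q\phi x^*$.*

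*Proof* In this proof, constants may depend on all the data. By Theorem 1.1, $x_n\to x^*$ in norm. After a translation we may assume that $x^*=0$. Then $T=S_N$ is a linear contraction, and $\phi$ still has its range in a finite-dimensional subspace $Y$.

Since $a_0>0$, the binomial expansion of $T^l$ gives $\|T^l(I-T)\|\to0$. Hence $T^l\to P$ strongly, and
$$r_l:=\|(T^l-P)|_Y\|\to0.$$

Put $\pi_n=\prod_{m=0}^n(1-\alpha_m)^{-1}$ and $\omega_n=\alpha_n\pi_n$, with $\omega_{-1}=0$. Then $\pi_n=1+\sum_{m=0}^n\omega_m$ and, for $n\ge1$,
$$\frac{\omega_{n-1}}{\omega_n}=1-\alpha_{n-1}\Big(1-\frac1{\alpha_n}+\frac1{\alpha_{n-1}}\Big).$$
It follows that
$$\omega_n-\omega_{n-1}\ge(1-b)\alpha_{n-1}\omega_{n-1},\qquad\frac{\omega_{n-1}}{\omega_n}\to1,\qquad\pi_n\ge(n+1)\omega_0.\tag{3.15}$$
Let $\xi_0=\omega_0\phi x_0$ and $\xi_m=\omega_m\phi x_m-\omega_{m-1}\phi x_{m-1}$ for $m\ge1$. These vectors lie in $Y$. Iterating (1.2) and summing by parts, we obtain
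$$\pi_nx_{n+1}=T^{n+1}x_0+\sum_{m=0}^n(n+1-m)M_{n+1-m}T\xi_m.\tag{3.16}$$

We claim that
$$\|\xi_m\|\le C(\omega_m-\omega_{m-1}).\tag{3.17}$$
This is clear if $\phi$ is constant, so let $b<1$. Put $q_n=\max_{m\le n}\|x_{m+1}-x_m\|/\alpha_m$. Since $\phi$ is nonexpansive and $\{x_n\}$ is bounded, (3.15) gives
$$\|\xi_m\|\le C(1+q_n)(\omega_m-\omega_{m-1}),\qquad m\le n.$$
Applying $I-T$ to (3.16), we find
$$\pi_n(I-T)x_{n+1}=(I-T)T^{n+1}x_0+\omega_n(T-P)\phi x_n-\sum_{m=0}^n(T^{n+2-m}-P)\xi_m.$$
Because $r_l\to0$ and $\omega_{n-1}/\omega_n\to1$, we have $\sum_{m\le n}r_{n+2-m}(\omega_m-\omega_{m-1})=o(\omega_n)$. Thus
$$\|(I-T)x_{n+1}\|\le\alpha_n\big(C+o(1)q_n\big).$$
Also $\|x_{n+2}-x_{n+1}\|\le\|(I-T)x_{n+1}\|+C\alpha_{n+1}$ and $\alpha_n\le2\alpha_{n+1}$. Hence $q_{n+1}\le\max\{q_n,C+o(1)q_n\}$. So $\{q_n\}$ is bounded, which proves (3.17).

Let $v$ run over a basis of $Y$, and put
$$H_l=\sum_v\sup_{i\ge l}|M_iTv-Pv|.$$
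By Theorem 3.3, $H_1\in L^p$ and $H_l\downarrow0$ almost everywhere. From (3.16) and (3.17),
$$|(I-P)x_{n+1}|\le\frac{|T^{n+1}(I-P)x_0|}{\pi_n}+C\sum_{m=0}^n\frac{(n+1-m)(\omega_m-\omega_{m-1})}{\pi_n}H_{n+1-m}.$$
The first term tends to zero in order, since $\sum\pi_n^{-p}<\infty$. The coefficients in the sum have total at most one, and those with $n+1-m\le l$ have total at most $l\alpha_n$. So the sum is at most $l\alpha_nH_1+H_l$ for every $l$. Thus $(I-P)x_n\to0$ in order.

Finally, $Px_n$ tends to zero in norm within the finite-dimensional space $PY+\mathbb RPx_0$. It therefore tends to zero in order as well. □

**Remark 3.5** Theorem 3.3 is false for $p=2$ by [12], and the same idea shows that Theorem 3.4 is false there too. By Menshov's theorem [24], some orthogonal series $u=\sum f_i$ converges in $L^2[0,1]$ and diverges almost everywhere. Take $N=1$, $\phi\equiv u$, $x_0=u$ and $A_1=\sum s_iP_i$, where $0<s_i\le1$ and $P_i$ is the orthogonal projection onto $\mathbb Rf_i$.

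Then $x_n=\sum c_n(s_i)f_i$ with $0\le c_n\le1$. Here $c_n(s)\to0$ as $n\to\infty$ for fixed $s>0$, and $c_n(s)\to1$ as $s\to0$ for fixed $n$. Choosing $s_r$ and $n_r$ alternately, we can arrange that $\|x_{n_r}-\sum_{i>r}f_i\|\le2^{-r}$. Hence $\{x_n\}$ diverges almost everywhere.

**Remark 3.6** The linearity of $T$ and the finite dimension of $Y$ are both used in the proof of Theorem 3.4. We make no assertion about general nonlinear accretive operators or general Meir-Keeler contractions.

## 4 Applications

We first apply Theorem 3.3 to the linear evolution equation $x'+Ax=0$. Let $-A$ generate a strongly continuous semigroup $\{T_t\}$ of linear contractions of $L^p(\mu)$, and let $P$ be the mean ergodic projection onto $A^{-1}0$. Using a jointly measurable version of $T_sf$, put
$$\mathcal M_tf=\frac1t\int_0^tT_sf\,ds.$$
This function is continuous in $t>0$ at almost every point. For the resolvents we use the versions
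$$J^A_\lambda f=\int_0^\infty se^{-s}\mathcal M_{\lambda s}f\,ds.\tag{4.1}$$

**Theorem 4.1** *Let $1<p<\infty$, $p\ne2$, and let $\{T_t\}$ be as above. For every $f\in L^p(\mu)$,*
$$\Big\|\sup_{\lambda>0}|J^A_\lambda f|\Big\|\le\Big\|\sup_{t>0}|\mathcal M_tf|\Big\|\le C\|f\|.$$
*Both $\mathcal M_tf$ and $J^A_tf$ converge almost everywhere to $Pf$ as $t\to\infty$ and to $f$ as $t\to0$.*

*Proof* For $h>0$, we have $\mathcal M_{nh}f=\frac1n\sum_{l<n}T_h^l\mathcal M_hf$. Apply (3.12) with $h=2^{-m}$ and let $m\to\infty$. Monotone convergence and continuity in $t$ give the bound for $\sup_t|\mathcal M_tf|$. It is therefore enough to prove the convergence of $\mathcal M_tf$ on dense sets.

If $f\in D(A)$, then $|\mathcal M_tf-f|\le\int_0^t|T_sAf|\,ds$, which tends to zero almost everywhere as $t\to0$.

If $f=Ag$ and $n\le t\le n+1$, then
$$|\mathcal M_tf|\le\frac1n\Big(|g|+|T_ng|+\int_n^{n+1}|T_sf|\,ds\Big).$$
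The $p$th powers of the norms of the right sides are summable. So $\mathcal M_tf\to0$ almost everywhere as $t\to\infty$. This suffices, since $A^{-1}0+R(A)$ is dense.

The assertions about resolvents follow from (4.1) and dominated convergence. □

We next consider the regularization of a linear accretive equation.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, suppose that $Ax=y$ has a solution. Let $u\in L^p(\mu)$, and let $x_\varepsilon$ solve*
$$Ax_\varepsilon+\varepsilon(x_\varepsilon-u)=y,\qquad\varepsilon>0.$$
*Then, for the versions given by* (4.1), *the family $\{x_\varepsilon\}$ has a majorant in $L^p$ and converges almost everywhere, as $\varepsilon\to0$, to the unique solution $x^*$ of $Ax^*=y$ with $Px^*=Pu$.*

*Proof* If $Ax=y$, then $x_\varepsilon=x+J^A_{1/\varepsilon}(u-x)$. By Theorem 4.1, this family is dominated and converges almost everywhere to $x^*=x+P(u-x)$. Two solutions differ by an element of $A^{-1}0$, on which $P$ is the identity. This gives the uniqueness. □
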